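# The transport plan selected by a linear finite-difference scheme for Randers distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans, Bonnet and Mirebeau solve optimal transport with a Randers distance as cost by running Sinkhorn's algorithm on the inverse matrix of a linear finite-difference scheme. The limit problem usually has many solutions, and we determine which one is computed. We consider a smooth metric in dimension 2 or 3, and square integrable marginals joined by minimal paths which avoid the boundary. We assume a mild bound on short displacements, which is automatic for disjoint supports. As the relaxation parameter $\varepsilon$ vanishes, with grid scale $h=O(\varepsilon^{3/2})$ and $\varepsilon\ln h\to0$, the plans converge to a memoryless plan: mass follows the transport rays, and stops at a rate equal to the target density divided by the transport density. This can differ from the plan selected by entropic regularization, even in Euclidean geometry. We also obtain an estimator of the optimal cost whose error has an explicit expansion, and is $O(h^{2/3})$ when $\varepsilon$ is proportional to $h^{2/3}$.

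## 1 Introduction

Optimal transport with a distance as cost, known as Monge's problem, rarely has a unique solution. Optimality forces the mass to travel along certain geodesics, the transport rays, but leaves open how sources and targets are matched on each ray. A numerical method has to make this choice, and quantities extracted from the computed plan, such as its barycentric map, depend on it.

In this paper we identify the choice made by the method of [5, §5]. That method follows [6, 17] in using Sinkhorn's algorithm, with the Gibbs kernel $\exp(-\operatorname{dist}/\varepsilon)$ replaced by the inverse of a sparse matrix. The two kernels agree up to a factor $e^{o(1)/\varepsilon}$, which is far too coarse to tell optimal plans apart. We show that the computed plans nevertheless converge, and that changing the kernel can change the limit.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth, bounded and connected open domain. It carries a Randers metric, with $M$ positive definite:
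$$\mathcal F_x(v)=|v|_{M(x)}+\langle\omega(x),v\rangle,\qquad D:=M^{-1},\qquad \alpha:=1-|\omega|_D^2>0\ \text{ on }\overline\Omega. \tag{1}$$
Let $\operatorname{dist}(x,y)$ be the least length of a path from $x$ to $y$ in $\overline\Omega$. Given probability densities $\mu,\nu$, let $W$ be the minimum of $\int\operatorname{dist}\,d\pi$ over their transport plans. We assume throughout:

- **(A1)** $M$ and $\omega$ are $C^\infty$ on $\overline\Omega$, and $\mu,\nu\in L^2$.
- **(A2)** The union $\Sigma$ of all minimal paths from $\operatorname{supp}\mu$ to $\operatorname{supp}\nu$, which is compact, is contained in $\Omega$.
- **(A3)** Some optimal plan satisfies $\int\ln(1+|\ln\operatorname{dist}(x,y)|)\,d\pi<\infty$.

Assumption (A3) holds if the supports are disjoint. It also allows overlaps, for instance between a density and its translate under a constant metric.

Selling's decomposition [5, Appendix B] provides a finite set $E=-E\subset\mathbb Z^d\setminus\{0\}$ and weights $\rho_e(x)=\rho_{-e}(x)\ge0$ with $\sum_{e\in E}\rho_e\,ee^\top=2D$. On $\Omega_h:=\Omega\cap h\mathbb Z^d$, with $\theta:=h/\varepsilon$, the scheme reads
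$$Lu(x)=\alpha(x)u(x)+\sum_{e\in E}\beta_e(x)\big(u(x)-u(x+he)\big),\qquad \beta_e:=\theta^{-2}\rho_e\,(1-\theta\langle\omega,e\rangle). \tag{2}$$
Null boundary conditions are imposed as in [5, (27), (28)]. This is the scheme [5, (32)], oriented towards a target and multiplied by $\alpha$, a factor which has no effect on the plans. By [5, Theorem 4.2], the matrix $K:=L^{-1}$ obeys
$$-\varepsilon\ln K_{xy}\to\operatorname{dist}(x,y)\quad\text{locally uniformly on }\Omega\times\Omega,\text{ as }(\varepsilon,h/\varepsilon,\varepsilon\ln h)\to0. \tag{3}$$
Let $\mu_h,\nu_h$ be the averages of the marginals over the grid cells. Sinkhorn's algorithm converges to the plan
$$P_{xy}=h^d\,\Phi_xK_{xy}\Psi_y,\qquad\text{where}\quad u:=K\Psi,\quad v:=K^\top\Phi,\quad \Phi u=\mu_h,\quad\Psi v=\nu_h. \tag{4}$$
We study $P$ in the following regime, which contains the scaling $\varepsilon=\frac12h^{2/3}$ used in [5]:
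$$\varepsilon\to0,\qquad h=O(\varepsilon^{3/2}),\qquad\varepsilon\ln h\to0. \tag{5}$$

Two objects describe the limit, see §2.1. The first is the transport ray $\gamma_x$ issued from $x$, parametrized by Riemannian arc length. The second is the transport density $\sigma$, which measures the traffic at each point. We prove in Theorem 4.1 that $P$ converges to the *memoryless plan* $\pi_*$. This plan sends $x$ to $\gamma_x(\zeta)$, where $\zeta$ is random with
$$\mathbb P(\zeta>t)=\exp\Big(-\int_0^t\frac{\nu}{\sigma}(\gamma_x(s))\,ds\Big). \tag{6}$$
Thus all the particles passing through a point stop there at the same rate, wherever they come from. We also prove, in Theorem 4.2, that $2\varepsilon uv$ approximates $\sigma$, and that
$$\widehat W:=\varepsilon+\frac\varepsilon2\int(\nu_h-\mu_h)\ln\frac uv\qquad\text{satisfies}\qquad\widehat W=W+O(\varepsilon). \tag{7}$$

Earlier selection results concern the exact Gibbs kernel. On the line, the entropic plans converge to Kellerer's coupling of maximal independence [11], as shown by Di Marino and Louet [7] and in full generality by Ley [13]. Formula (6) is the analogue of that coupling along a ray. In higher dimension the problem was addressed by Aryan and Ghosal [2], and solved by Nutz and Zhong [16] for the Euclidean distance and Lipschitz densities with disjoint compact supports. Their limit minimizes, on each ray, the entropy relative to $|x-y|^{(d-1)/2}\mu\otimes\nu$ among forward couplings. Their entropic cost has a bias $\frac{d-1}2\varepsilon|\ln\varepsilon|$ to leading order. We know of no earlier selection result for a Green kernel in dimension $d\ge2$, with or without discretization.

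**Contributions.** Under (A1) to (A3) and (5), we prove convergence of the fully discrete plans and of their barycentric maps, and we identify the limit. Curved and asymmetric geometries, discontinuous densities and overlapping supports are allowed. We compute the first order error of (7). We show that the limit can differ from the entropic one, and we determine it for the constant coefficient transport experiment of [5, §6].

**Outline.** Transport rays and regularized flows are presented in §2. We analyze the scheme up to errors $o(\varepsilon)$ in §3, and prove the main results in §4. Two examples are given in §5. Appendix A contains a construction based on the heat flow.

**Remark 1.1 (Why the limit changes).** The Euclidean Green function of $1-\varepsilon^2\Delta$ is asymptotically proportional to $|x-y|^{-(d-1)/2}e^{-|x-y|/\varepsilon}$. Heuristically, its prefactor cancels the weight found in [16]. Our proof does not follow this route, and (3) is the only asymptotic information on $K$ that it uses.

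**Remark 1.2 (Method, and borrowed ideas).** The plan $P$ is the law of the endpoints of a stopped Markov chain. This is classical for Schrödinger problems [12], and appears on graphs in [9]. The difficulty is that the Markov property does not pass to weak limits, since neighboring rays could carry interlaced streams with different stopping rates. We exclude this by proving that the occupation density converges in measure, by means of a discrete Hardy inequality. The test function in that inequality comes from a heat flow regularization, an idea taken from [4, 15].

**Conventions and notations.** Limits are taken along a sequence obeying (5). The constants $c,C>0$ do not depend on $\varepsilon$ or $h$. Grid functions are extended as constants on the cells $x+[-h/2,h/2[^d$, and continuous coefficients in discrete expressions are sampled on the grid. We write $\|\cdot\|$ for the $L^2$ norm and $\rightharpoonup$ for weak convergence of measures. We set $\nu/\sigma=0$ where $\sigma=0$.

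## 2 Elements of Monge's problem in Randers geometry

We describe the transport rays in §2.1. In §2.2 we construct smooth approximations of the optimal potential and of the optimal flow, which serve as test functions for the scheme.

### 2.1 Rays and transport density

Fix a Kantorovich potential $f$, so that $f(y)-f(x)\le\operatorname{dist}(x,y)$ on $\overline\Omega$ and $\int f(\nu-\mu)=W$. Wherever $f$ is differentiable, the vector $V:=D(\nabla f-\omega)$ obeys $|V|_M\le1$.

**Definition 2.1.** A *ray* is a Lipschitz path $\gamma:[0,\zeta]\to\Omega$ such that $|\gamma'|_M=1$ a.e. and $\operatorname{length}_{\mathcal F}(\gamma)=f(\gamma(\zeta))-f(\gamma(0))$. A *dynamic plan* is a probability measure on rays under which $\gamma(0)$ and $\gamma(\zeta)$ have laws $\mu$ and $\nu$. Its *transport density* is the measure $\sigma$ given by $\int\psi\,d\sigma=\mathbb E\int_0^\zeta\psi(\gamma(t))\,dt$.

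The endpoints of a dynamic plan form an optimal plan. Conversely, by (A2) and measurable selection, every optimal plan arises in this way.

Rays are minimal paths, so they solve the smooth second order geodesic equation, and their duration $\zeta$ is bounded. If $\zeta>0$ and $f$ is differentiable at $\gamma(t)$, then differentiating $f\circ\gamma$ gives $\langle V,\gamma'(t)\rangle_M=1$, hence $\gamma'(t)=V(\gamma(t))$. This includes $t=0$. Therefore all rays issued from a differentiability point $x$ are initial segments of one maximal path $\gamma_x$, whose duration we denote by $T(x)\ge0$.

**Lemma 2.2.** *All dynamic plans have the same transport density.*

*Proof.* Let $\psi$ be bounded and continuous, and put $F(x):=\int_0^{T(x)}\psi(\gamma_x(t))\,dt$. The endpoints of almost every ray are differentiability points of $f$, and concatenations of rays are rays. Thus $\int_0^\zeta\psi(\gamma)\,dt=F(\gamma(0))-F(\gamma(\zeta))$ almost surely, and $\int\psi\,d\sigma=\int F(\mu-\nu)$. ∎

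Embed $\overline\Omega$ in a flat torus $\mathbb T$. Extend $M,\omega$ smoothly with $\alpha>0$, extend $f$ as a Lipschitz function, and extend $\mu,\nu$ by zero. The *action* of a density $m$ and a flux $J$ is
$$\mathcal A(m,J):=\int_{\mathbb T}\frac{|J|_M^2}{2m}+\frac m2+\langle\omega,J\rangle.$$
It is convex and 1-homogeneous, hence subadditive. Its integrand dominates both $\mathcal F(J)$ and $c(m+|J|^2/m)$.

**Proposition 2.3.** *The measure $\sigma$ has a density, which is positive $(\mu+\nu)$-a.e. Furthermore there are flows $(m_\varepsilon,J_\varepsilon)$ such that $\operatorname{div}J_\varepsilon=\mu-\nu$, $m_\varepsilon\to\sigma$ in $L^1$, and*
$$\mathcal A(m_\varepsilon,J_\varepsilon)+c\,\varepsilon^2\int\frac{|\nabla m_\varepsilon|^2}{m_\varepsilon}\le W+o(\varepsilon). \tag{8}$$
*Outside any fixed neighborhood of $\Sigma$, the integral of $m_\varepsilon+|J_\varepsilon|$ is $O(e^{-c/\varepsilon})$.*

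The proof is given in Appendix A. In the Euclidean case, the uniqueness and absolute continuity of $\sigma$ are classical [1, 8]. It follows from absolute continuity that $|V|_M=1$ $\sigma$-a.e., and that every dynamic plan has flux $\sigma V$.

### 2.2 Mollification

Fix smooth connected open sets with $\Sigma\subset U\Subset\Omega'\Subset\Omega$. Let $\chi$ be the probability density proportional to $\exp(-\sqrt{1+|z|^2})$, and let $\chi_\ell:=\ell^{-d}\chi(\cdot/\ell)$. Note that $|\nabla\chi_\ell|\le\chi_\ell/\ell$. Define
$$f_\ell:=\chi_\ell*f,\qquad J^\ell(x):=\int_{\mathbb R^d}\int_0^1z\,\chi_\ell(z)\,(\mu-\nu)(x-tz)\,dt\,dz,$$
so that $\operatorname{div}J^\ell=(\mu-\nu)-\chi_\ell*(\mu-\nu)$.

Since $\chi$ is even, Rademacher's theorem gives $\int|f_\ell-f|(\mu+\nu)=o(\ell)$, and continuity of translations in $L^2$ gives $\|J^\ell\|=o(\ell)$. We can therefore choose $\ell$ with $\ell/\varepsilon\to\infty$ so slowly that
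$$\int|f_\ell-f|(\mu+\nu)+\|J^\ell\|+\ell^2=o(\varepsilon),\qquad\ell\ln h\to0. \tag{9}$$
By (5) one has $\theta^2=O(\varepsilon)$ and $h/\ell=o(\sqrt\varepsilon)$. We call *negligible* any quantity which is $O(h^{-C}e^{-c/\ell})$. Such a quantity is $o(\varepsilon)$. Finally let
$$p:=\nabla f_\ell,\qquad V_\ell:=D(p-\omega),\qquad Z:=1-|V_\ell|_M^2+C_0\ell^2.$$

**Lemma 2.4 (Mollified potential).** *If $C_0$ is large enough, then in a neighborhood of $\overline{\Omega'}$*
$$Z\ge0,\qquad|\nabla^2f_\ell|\le C\sqrt Z/\ell,\qquad|\nabla^3f_\ell|\le C/\ell^2.$$
*In particular $Z(x)\le2Z(y)+o(\varepsilon)$ whenever $|x-y|\le Ch$.*

*Proof.* Let $s^2:=\int\chi_\ell(x-y)|\nabla f(y)-p(x)|^2dy$ and $\mathcal H(x,q):=|q-\omega(x)|^2_{D(x)}$. For a.e. $y\in\Omega$, with $p=p(x)$,
$$1\ge\mathcal H(y,\nabla f(y))\ge\mathcal H(x,\nabla f(y))+\langle\partial_x\mathcal H(x,p),y-x\rangle-C|y-x|\,|\nabla f(y)-p|-C|y-x|^2.$$
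We average against $\chi_\ell(x-y)$, the points outside $\Omega$ contributing $O(e^{-c/\ell})$. This gives $1\ge|V_\ell|_M^2+cs^2-C\ell s-C\ell^2$, hence $Z\ge cs^2$ for large $C_0$.

Next, $\nabla^2f_\ell(x)=\int\nabla\chi_\ell(x-y)\otimes(\nabla f(y)-p)\,dy$ is bounded by $Cs/\ell$. The bound on $\nabla^3f_\ell$ holds because $f$ is Lipschitz. Finally $|Z(x)-Z(y)|\le C(h+h\sqrt{Z(y)}/\ell+h^2/\ell^2)$, and Young's inequality concludes. ∎

**Lemma 2.5 (Mollified flow).** *There are a smooth density $\tilde m>0$ and a flux $\tilde J$ supported in $U$ such that:*

1. *$\tilde m\to\sigma$ in $L^1$, $|\nabla\tilde m|\le\tilde m/\ell$, $\tilde m\ge ch$ on $U$, and $\tilde m$ is negligible outside any neighborhood of $\overline U$.*
2. *$\operatorname{div}\tilde J-(\mu-\nu)$ is negligible in $L^1$.*
3. *$\displaystyle\int_{\Omega'}Z\tilde m+\frac{|\tilde J-\tilde mV_\ell|^2+\varepsilon^2|\nabla\tilde m|^2}{\tilde m}=o(\varepsilon)$.*

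*Proof.* Let $(\bar m,\bar J):=\chi_\ell*(m_\varepsilon,J_\varepsilon)$. By Jensen's inequality, and since $\chi_\ell$ changes $M$ and $\omega$ by $O(\ell^2)$, this flow also obeys (8). Pointwise,
$$\frac{|\bar J|_M^2}{2\bar m}+\frac{\bar m}2+\langle\omega-p,\bar J\rangle=\frac{|\bar J-\bar mV_\ell|_M^2}{2\bar m}+\frac{\bar m}2(1-|V_\ell|_M^2).$$
By (9), $\int_{\Omega'}\langle p,\bar J\rangle=\int f_\ell(\nu-\mu)-\int\langle p,J^\ell\rangle+o(\varepsilon)=W+o(\varepsilon)$. Integrating the identity over $\Omega'$ thus gives item 3 for $(\bar m,\bar J)$.

Let $\eta:=h+\|J^\ell\|=o(\varepsilon)$, and let $\xi\in C_c^\infty(U,[0,1])$ equal $1$ near $\Sigma$. Define
$$\tilde m:=\bar m+\eta\,\chi_\ell*1_U,\qquad\tilde J:=\xi(\bar J+J^\ell).$$
Items 1 and 2 follow from Proposition 2.3 and the decay of $\chi$. Moreover
$$\tilde J-\tilde mV_\ell=\xi(\bar J-\bar mV_\ell)+\xi J^\ell-\big((1-\xi)\bar m+\eta\,\chi_\ell*1_U\big)V_\ell.$$
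Since $\tilde m\ge c\eta$ on $U$, the last two terms contribute $O(\eta)$ to item 3, up to a negligible error. The density $\eta\,\chi_\ell*1_U$ contributes $O(\eta+\eta\varepsilon^2/\ell^2)$ to the other terms. ∎

## 3 The numerical scheme

We show in §3.1 that the solution of (4) is a saddle point of a local functional, which we estimate in §3.2.

In a sum over $e\in E$, a prime denotes evaluation at $x+he$. We write $\delta^e\psi:=(\psi'-\psi)/h$ and $\omega_e:=\langle\omega,e\rangle$. We add the canonical basis and its opposite to $E$ if necessary, with zero weights, and let $|\nabla_h\psi|^2:=\sum_e|\delta^e\psi|^2$. Two properties of Selling's weights are used, see [5, Propositions B.5, B.8 and 4.11].

- **(S1)** Each $\rho_e$ is a continuous piecewise linear function of $D$. It is thus Lipschitz in $x$, and is a continuous selection among finitely many smooth functions.
- **(S2)** For each $x$ there is a basis $e_1,\dots,e_d\in E$ of $\mathbb Z^d$ such that $\rho_{e_i}\ge c$ within distance $c$ of $x$.

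By (S2), any $x$ near $\Omega'$ is joined to $x+he$ by a lattice path of bounded length, all of whose steps have weight at least $c$. We call it a *strong path*. For small $\theta$, the matrix $L$ has non-positive off-diagonal entries and positive row sums, and so obeys the comparison principle.

### 3.1 Saddle point structure

Define
$$m:=2\varepsilon uv,\qquad g:=\frac\varepsilon2\ln\frac uv,\qquad\kappa_h:=\frac{\mu_h+\nu_h}2.$$
Then $\widehat W=\varepsilon+\int g(\nu-\mu)$, and (4) reads $vLu=\nu_h$, $uL^\top v=\mu_h$.

**Lemma 3.1.** *Near $\overline{\Omega'}$, the functions $u,v$ are positive and the ratios $u'/u$, $v'/v$ lie in $[c,C]$. The function $m$ is negligible on compact subsets of $\Omega\setminus\Sigma$. Finally $\varepsilon\int(\nu-\mu)\ln u\le W+o(1)$.*

*Proof.* Positivity follows from (3). Since $Lu\ge0$ and $L_{xx}\le C\theta^{-2}$, one has $u(x)\ge c\,u(x+he)$ along each step of a strong path. The same holds for $v$, since $L^\top v\ge0$.

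Next, $u(z)v(z)=h^{-d}\sum_{x,y}P_{xy}K_{xz}K_{zy}/K_{xy}$. For $z$ in a compact subset of $\Omega\setminus\Sigma$ one has $\operatorname{dist}(x,z)+\operatorname{dist}(z,y)\ge\operatorname{dist}(x,y)+c$ on the support of $P$. The second claim thus follows from (3).

By comparison $u(x)\ge u(y)K_{xy}/K_{yy}$, so that $\varepsilon\ln u(y)-\varepsilon\ln u(x)\le\operatorname{dist}(x,y)+o(1)$ locally uniformly. Integrating against an optimal plan gives the last claim. ∎

In particular $g$ and $\varepsilon\ln u$ have oscillation at most $C/h$ near $\Omega'$. We subtract constants from them whenever convenient. For $\phi\ge0$ supported in $\Omega'_h:=\Omega'\cap h\mathbb Z^d$, and any grid function $\hat g$, let
$$Q(\hat g,\phi):=\frac12\int\phi\,e^{-\hat g/\varepsilon}\,L\big(\phi\,e^{\hat g/\varepsilon}\big).$$
This is a concave function of $\hat g$, because the off-diagonal entries of $L$ are non-positive.

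**Lemma 3.2 (Saddle point inequalities).** *Let $\phi_*:=1_{\Omega'_h}\sqrt m$. For every $\phi\ge0$ supported in $\Omega'_h$,*
$$\int f_\ell(\nu_h-\mu_h)+Q(f_\ell,\phi_*)\le\widehat W+o(\varepsilon),\qquad Q(g,\phi)\ge\varepsilon\int\kappa_h\frac{\phi^2}m. \tag{10}$$

*Proof.* On $\Omega'_h$ one has $\phi_*e^{g/\varepsilon}=\sqrt{2\varepsilon}\,u$ and $\phi_*e^{-g/\varepsilon}=\sqrt{2\varepsilon}\,v$. Edges crossing $\partial\Omega'$ give negligible terms, by Lemma 3.1. Up to such terms, $Q(g,\phi_*)=\varepsilon\int vLu=\varepsilon$, and the gradient of $Q(\cdot,\phi_*)$ at $g$ is $uL^\top v-vLu=\mu_h-\nu_h$. Concavity gives the first inequality.

For the second, write $\phi=a\sqrt m$. Since $a_xa_y\le(a_x^2+a_y^2)/2$,
$$Q(g,\phi)=\varepsilon h^d\sum_{x,y}a_xa_y\,v_xL_{xy}u_y\ge\varepsilon h^d\sum_{x,y}\frac{a_x^2+a_y^2}2\,v_xL_{xy}u_y=\varepsilon\int a^2\kappa_h.\qquad∎$$

### 3.2 Consistency at order $\varepsilon$

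Up to extraction, we assume that $h^2/\varepsilon^3\to\lambda\ge0$. Define
$$\Theta(x,q):=\langle\operatorname{div}D,q\rangle-\operatorname{div}(D\omega)-\lambda\sum_{e\in E}\rho_e\Big(\frac{\langle q,e\rangle^4}{24}-\frac{\omega_e\langle q,e\rangle^3}6\Big),\qquad\overline\Theta:=\int\Theta(x,\nabla f)\,\sigma. \tag{11}$$
We use the abbreviations $q_e:=\delta^ef_\ell$ and
$$a_e:=\rho_e(1-\theta\omega_e)e^{\theta q_e},\qquad a_e^*(x):=a_{-e}(x+he)=\rho_e'(1+\theta\omega_e')e^{-\theta q_e}.$$
By Lemma 2.4,
$$q_e=\langle p,e\rangle+O\big(h\sqrt Z/\ell+h^2/\ell^2\big). \tag{12}$$

**Proposition 3.3.** *Let $\phi\ge0$ be supported in $\Omega'_h$, with $\phi^2\rightharpoonup\sigma$ and $\phi^2V_\ell\rightharpoonup\sigma V$. Put $\mathcal N(\phi):=\int Z\phi^2+\varepsilon^2|\nabla_h\phi|^2$. Then*
$$c\,\mathcal N(\phi)-o(\varepsilon)\le2Q(f_\ell,\phi)-\varepsilon\overline\Theta\le C\,\mathcal N(\phi)+o(\varepsilon).$$

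*Proof.* Since $\sum_e\rho_e\omega_e=0$,
$$2Q(f_\ell,\phi)=\int\alpha\phi^2+\theta^{-2}\sum_e\int\rho_e\phi(\phi-\phi')-\theta^{-2}\sum_e\int(a_e-\rho_e)\phi\phi'. \tag{13}$$

*Gradient terms.* Pairing $(x,e)$ with $(x+he,-e)$ turns the middle term into
$$\frac{\varepsilon^2}2\sum_e\int\rho_e'|\delta^e\phi|^2+\phi\,\delta^e\rho_e\,\delta^e\phi.$$
Using strong paths and (S1), we see that it lies between $c\varepsilon^2\|\nabla_h\phi\|^2-C\varepsilon^2$ and $C\varepsilon^2\|\nabla_h\phi\|^2+C\varepsilon^2$. In the last term of (13), write $2\phi\phi'=\phi^2+\phi'^2-h^2|\delta^e\phi|^2$. Since $a_e-\rho_e=O(\theta)$, the gradient part contributes only $O(\theta\varepsilon^2)\|\nabla_h\phi\|^2$.

*Potential term.* What remains of (13) is $\int G\phi^2$, where
$$G:=\alpha-\frac1{2\theta^2}\sum_e\big[(a_e-\rho_e)+(a_e^*-\rho_e')\big].$$
Separating the increments of $\rho_e$ and of $\rho_e\omega_e$ gives
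$$G=\alpha-\theta^{-2}\sum_e\rho_e\big[\cosh\theta q_e-1-\theta\omega_e\sinh\theta q_e\big]+\frac\varepsilon2\sum_e\big[q_e\,\delta^e\rho_e-\delta^e(\rho_e\omega_e)\big]+O(h).$$
We expand in $\theta$, and use (12) and $\sum_e\rho_eee^\top=2D$. This yields
$$G=1-|V_\ell|_M^2+\varepsilon\,\Theta_h(x,p)+O(h\sqrt Z/\ell)+o(\varepsilon).$$
Here $\Theta_h(x,q)$ is (11) with its first two terms replaced by $\frac12\sum_e[\langle q,e\rangle\delta^e\rho_e-\delta^e(\rho_e\omega_e)]$. By Young's inequality, $G-\varepsilon\Theta_h(x,p)$ lies between $Z/2-o(\varepsilon)$ and $2Z+o(\varepsilon)$.

*Passage to the limit.* It remains to show that $\int\Theta_h(x,p)\phi^2\to\overline\Theta$. For a bounded continuous field $\hat V$, the assumptions and the bound $|V_\ell|_M\le1+o(1)$ give
$$\limsup\int|V_\ell-\hat V|_M^2\phi^2\le\int\big(1-2\langle V,\hat V\rangle_M+|\hat V|_M^2\big)\sigma=\int|V-\hat V|_M^2\,\sigma.$$
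We may thus replace $p$ and $\nabla f$ by one continuous field $\hat p$, with an arbitrarily small error.

At almost every $x$, any two of the smooth functions in (S1) which agree at $x$ have the same gradient there. At such a point, $\delta^e\rho_e(x_h)\to\langle\nabla\rho_e(x),e\rangle$ whenever $x_h\to x$. Hence $\Theta_h(x_h,\hat p(x_h))\to\Theta(x,\hat p(x))$. These functions are uniformly bounded and $\sigma$ is absolutely continuous, so weak convergence of $\phi^2$ concludes the proof. ∎

Let $\tilde\phi$ be the cell average of $\sqrt{\tilde m}$ on $\Omega'_h$, extended by zero. By Lemmas 2.4 and 2.5, $\tilde\phi^2\to\sigma$ in $L^1$ and $\mathcal N(\tilde\phi)=o(\varepsilon)$. Since $V_\ell\to V$ a.e., Proposition 3.3 applies to $\tilde\phi$.

**Proposition 3.4.** *One has $\int g(\nu-\mu)+Q(g,\tilde\phi)\le W+\frac\varepsilon2\overline\Theta+o(\varepsilon)$.*

*Proof.* Let $w:=g-f_\ell$ and $z_e:=\delta^ew$. Since $\tilde m$ is negligible near $\partial\Omega'$ and $|w|\le C/h$, we omit all boundary terms. Pairing opposite edges gives
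$$Q(g,\tilde\phi)-Q(f_\ell,\tilde\phi)=-\frac1{4\theta^2}\sum_e\int\tilde\phi\tilde\phi'\big[a_e(e^{\theta z_e}-1)+a_e^*(e^{-\theta z_e}-1)\big].$$
The bracket is at least $(a_e-a_e^*)\theta z_e+\min(a_e,a_e^*)\theta^2z_e^2$. Moreover
$$\frac{a_e-a_e^*}\theta=2\rho_e\langle p-\omega,e\rangle+O(\varepsilon+\theta^2+h/\ell),\qquad\tilde\phi\tilde\phi'=\tilde m\,(1+O(h/\ell)),$$
and both errors are $o(\sqrt\varepsilon)$. By strong paths, the quadratic terms control $c\int_{\Omega'}\tilde m|\nabla_hw|^2$.

Let $\hat w$ be the multilinear interpolant of $w$. Both $\delta^ew$ and $\langle e,\nabla\hat w\rangle$ are combinations of differences of $w$ along the axes, taken within distance $O(h)$, with the same total coefficient in each direction. The factor $\tilde m\rho_e\langle p-\omega,e\rangle$ has Lipschitz constant $O(\tilde m/\ell)$ locally. Shifting the summation variable, we may therefore replace $\delta^ew$ by $\langle e,\nabla\hat w\rangle$ in the linear terms, at the cost $O(h/\ell)\int\tilde m|\nabla_hw|$. Since $\frac12\sum_e\rho_e\langle p-\omega,e\rangle e=V_\ell$, we obtain
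$$Q(g,\tilde\phi)-Q(f_\ell,\tilde\phi)\le\int_{\Omega'}\tilde m\Big(-\langle V_\ell,\nabla\hat w\rangle+o(\sqrt\varepsilon)|\nabla_hw|-c|\nabla_hw|^2\Big)+o(\varepsilon).$$
On the other hand, by item 2 of Lemma 2.5 and since $\mu,\nu\in L^2$,
$$\int w(\nu-\mu)\le\int\langle\tilde J,\nabla\hat w\rangle+Ch\|\nabla_hw\|_{L^2(U)}+o(\varepsilon).$$
We add these two bounds and apply Young's inequality, noting that $\int\tilde m|\nabla\hat w|^2\le C\int\tilde m|\nabla_hw|^2$. The sum is at most
$$C\int_{\Omega'}\frac{|\tilde J-\tilde mV_\ell|^2}{\tilde m}+\frac{Ch^2}{\inf_U\tilde m}+o(\varepsilon)=o(\varepsilon).$$
Finally, $\int f_\ell(\nu_h-\mu_h)=W+o(\varepsilon)$ by (9), and $Q(f_\ell,\tilde\phi)=\frac\varepsilon2\overline\Theta+o(\varepsilon)$ by Proposition 3.3. ∎

## 4 Convergence

For $\psi\in C^0(\overline\Omega)$, let $P\psi(x):=\sum_yP_{xy}\psi(y)/\sum_yP_{xy}$, wherever $\mu_h(x)>0$. Let $\pi_*\psi(x)$ be the expectation of $\psi(\gamma_x(\zeta))$ under (6).

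**Theorem 4.1 (Selection).** *Assume (A1) to (A3). Then (6) defines an optimal transport plan $\pi_*$. In the regime (5), one has $P\psi\to\pi_*\psi$ in $L^1(\mu)$ for every $\psi\in C^0(\overline\Omega)$. In particular $P\rightharpoonup\pi_*$, and the barycentric maps converge in $L^1(\mu)$.*

**Theorem 4.2 (Transport density and optimal cost).** *Assume (A1) to (A3) and (5). Then $2\varepsilon uv\to\sigma$ weakly against $C_c^0(\Omega)$, and in measure with respect to $\mu+\nu$. Furthermore $\widehat W=W+O(\varepsilon)$. If $h^2/\varepsilon^3\to\lambda$, then with $\overline\Theta$ as in (11),*
$$\widehat W=W+\tfrac\varepsilon2\,\overline\Theta+o(\varepsilon).$$

We establish weak convergence in §4.1, improve it in §4.2, and identify the plan in §4.3. It suffices to argue along subsequences.

### 4.1 The Markov chain

Consider the continuous time chain $X_t$ on $\{u>0\}$ which jumps from $x$ to $y\ne x$ at rate $-L_{xy}u(y)/(2\varepsilon u(x))$, and stops at rate
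$$k:=\frac{Lu}{2\varepsilon u}=\frac{\nu_h}m.$$
It starts from the grid point whose cell contains a random point $x_0$ of law $\mu$. We denote its stopping time by $\zeta$, and set $X_t=X_\zeta$ afterwards.

The generator, including stopping, is $\psi\mapsto-L(u\psi)/(2\varepsilon u)$. The mean time spent at $y$ when starting from $x$ is thus $2\varepsilon K_{xy}u(y)/u(x)$. It follows that the occupation density of the chain is $m$, and that $(X_0,X_\zeta)$ has law $P$. On $\Omega'_h$, the jump rates and the drift are
$$r_e:=\frac{\beta_e}{2\varepsilon}\frac{u'}u\le\frac{C\varepsilon}{h^2},\qquad b:=\sum_er_e\,he.$$

**Lemma 4.3.** *The mass $\int_{\Omega'}m$ is bounded. Moreover $\int_{\Omega'}m|b-V_\ell|\to0$ and $\int_{\Omega'}m(1+\langle\omega,V_\ell\rangle)\to W$.*

*Proof.* Integrals are over $\Omega'$, and "err" denotes any quantity of size $o(1)(1+\int m)$. Let $|\psi|\le C/h$ near $\Omega'$. Expanding $\int vL(1_{\Omega'_h}\psi u)=\int\psi\mu_h$ gives the balance relation
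$$\int m\sum_er_e(\psi'-\psi)=\int\psi(\nu_h-\mu_h)+o(1). \tag{14}$$
Let $r_e^0:=\varepsilon a_e/(2h^2)$ be the rates obtained by replacing $u$ with $e^{f_\ell/\varepsilon}$. Since $\varepsilon|\nabla^2f_\ell|\le C\varepsilon/\ell\to0$, Taylor expansion gives, uniformly,
$$e^{-f_\ell/\varepsilon}Le^{f_\ell/\varepsilon}=Z+o(1),\qquad\sum_er_e^0\,he=V_\ell+o(1).$$
The first identity implies $\varepsilon\sum_e(r_e^0-r_e)=\varepsilon k-Z/2+o(1)$.

Apply (14) to $\psi=\varepsilon\ln u-f_\ell$, for which $\psi'-\psi=\varepsilon\ln(r_e/r_e^0)$ whenever $\rho_e>0$. The right-hand side is at most $o(1)$, by Lemma 3.1. Since $r\ln(r/r^0)-r+r^0\ge(\sqrt r-\sqrt{r^0})^2$ and $\int mk=1$, we obtain
$$\varepsilon\int m\sum_e\big(\sqrt{r_e}-\sqrt{r_e^0}\big)^2+\frac12\int mZ\le\mathrm{err}.$$
One has $h|r_e-r_e^0|\le C\sqrt\varepsilon\,|\sqrt{r_e}-\sqrt{r_e^0}|$. By the Cauchy–Schwarz inequality, $\int m|b-V_\ell|\le\mathrm{err}$.

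Now apply (14) to $\psi=f_\ell$. This gives
$$W=\int m\langle p,V_\ell\rangle+\mathrm{err}=\int m\big(1+\langle\omega,V_\ell\rangle\big)+\mathrm{err}.$$
Since $1+\langle\omega,V_\ell\rangle\ge c$, the mass is bounded, and $\mathrm{err}=o(1)$. ∎

Let $\mathcal G$ be the event that the chain never leaves $\Omega'_h$. The expected number of exits is negligible, so $\mathbb P(\mathcal G)\to1$.

**Proposition 4.4.** *Up to extraction, $(X,\zeta)$ converges in law to a dynamic plan, locally uniformly in time. The variables $1_{\mathcal G}\zeta$ are uniformly integrable, and the expected time spent in $\Omega'_h$ on the complement of $\mathcal G$ tends to zero. Consequently $\phi_*^2\rightharpoonup\sigma$ and $\phi_*^2V_\ell\rightharpoonup\sigma V$.*

*Proof.* Stopped at the exit from $\Omega'_h$, the martingale part of $X$ has expected quadratic variation at most $\int_{\Omega'}m\sum_er_eh^2|e|^2=O(\varepsilon)$. By Lemma 4.3 and Doob's inequality, $X$ is therefore uniformly close, in probability, to
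$$Y_t:=X_0+\int_0^{t\wedge\zeta}(1_{\Omega'_h}V_\ell)(X_s)\,ds.$$
The paths $Y$ are uniformly Lipschitz and $\mathbb E[1_{\mathcal G}\zeta]$ is bounded, which gives tightness. Any limit $(\gamma,\zeta)$ has $|\gamma'|_M\le1$, and its endpoints have laws $\mu$ and $\nu$.

The non-negative variables $\Lambda_\varepsilon:=1_{\mathcal G}\int_0^\zeta(1+\langle\omega,V_\ell\rangle(X_t))\,dt$ converge jointly in law to
$$\Lambda:=\zeta+\int_0^\zeta\langle\omega(\gamma),\gamma'\rangle\,dt\ \ge\ \operatorname{length}_{\mathcal F}(\gamma)\ \ge\ f(\gamma(\zeta))-f(\gamma(0)).$$
Hence, by Fatou's lemma and Lemma 4.3,
$$W\le\mathbb E\Lambda\le\liminf\mathbb E\Lambda_\varepsilon\le\lim\int_{\Omega'}m(1+\langle\omega,V_\ell\rangle)=W.$$
All these inequalities are equalities. The first shows that $\gamma$ is almost surely a ray. The second gives uniform integrability, and the third shows that the complement of $\mathcal G$ does not contribute. The occupation measure and the flux thus converge to those of the limit, which are $\sigma$ and $\sigma V$ by §2.1. ∎

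### 4.2 Convergence in measure

*Proof of Theorem 4.2.* Weak convergence follows from Proposition 4.4 and Lemma 3.1. Proposition 3.3 now applies to $\phi_*$. With the first inequality of (10), it gives
$$\widehat W\ge W+\tfrac\varepsilon2\overline\Theta-o(\varepsilon). \tag{15}$$
The second inequality of (10) and Proposition 3.4 give
$$\widehat W+\varepsilon\Big(\int\kappa_h\frac{\tilde\phi^2}m-1\Big)\le W+\tfrac\varepsilon2\overline\Theta+o(\varepsilon). \tag{16}$$
Therefore $\limsup\int\kappa_h\tilde\phi^2/m\le1$.

Let $\kappa:=(\mu+\nu)/2$ and $\eta>0$. Recall that $\sigma>0$ $\kappa$-a.e. We extract a subsequence and apply the theorems of Egorov and Lusin. This yields a compact $B\subset\Sigma$ with $\int_B\kappa\ge1-\eta$, on which $\kappa$ and $\sigma$ are continuous and positive, and on which $\kappa_h\to\kappa$ and $\tilde\phi^2\to\sigma$ uniformly.

Then $\limsup\int_B\kappa\sigma/m\le1$. The function $1_B\kappa/\sigma$ is bounded and upper semicontinuous, so weak convergence also gives $\limsup\int_B\kappa m/\sigma\le1$. Hence
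$$\limsup\int_B\Big(\frac\sigma m+\frac m\sigma-2\Big)\kappa\le2\eta.$$
Since $\eta$ is arbitrary, $m\to\sigma$ in $\kappa$-measure.

Fatou's lemma now shows that $\liminf\int\kappa_h\tilde\phi^2/m\ge1$, so (15) and (16) give the expansion of $\widehat W$. The bound $O(\varepsilon)$ follows, because $h^2/\varepsilon^3$ is bounded. ∎

### 4.3 The stopping rule

*Proof of Theorem 4.1.* Let $\hat k\in C_c^0(\Omega')$ be non-negative. By Theorem 4.2 and dominated convergence, $\int(\nu_h-\hat km)_+\to\int(\nu-\hat k\sigma)_+$. Since also $\int\hat km\to\int\hat k\sigma$, we obtain
$$\int|\nu_h-\hat km|\to\int|\nu-\hat k\sigma|. \tag{17}$$

Let $S\in\{-1,1\}$ be any measurable function of $x_0$, which may depend on $\varepsilon$ and $h$. By definition of the stopping rate, for every bounded continuous $F$,
$$\mathbb E\,F(S,x_0,\zeta)=\mathbb E\int_0^\zeta F(S,x_0,t)\,k(X_t)\,dt.$$
Replacing $k$ by $\hat k$ changes the right-hand side by at most $\sup|F|\int|\nu_h-\hat km|$. We extract a joint limit $(S,\gamma,\zeta)$, and pass to the limit using Proposition 4.4 and (17). We then let $\hat k\to\nu/\sigma$ in $L^1(\sigma)$. The result is
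$$\mathbb E\,F(S,\gamma(0),\zeta)=\mathbb E\int_0^\zeta F(S,\gamma(0),t)\,\frac\nu\sigma(\gamma(t))\,dt.$$

Condition on $S$ and on $\gamma(0)=x$. Then $\gamma=\gamma_x$ up to time $\zeta$, so the identity reads
$$\mathbb P(\zeta\in dt)=\mathbb P(\zeta>t)\,\frac\nu\sigma(\gamma_x(t))\,dt.$$
The survival function is thus absolutely continuous and equals $1$ at $t=0$. It is given by (6) until it vanishes, and at that time the integral in (6) diverges.

Hence the conditional law of $\zeta$ is (6), whatever the value of $S$. This argument applies to any Borel representative of $\nu/\sigma$. Since the limit is a dynamic plan, (6) defines an optimal plan.

Finally, choose for $S$ the sign of $(P\psi-\pi_*\psi)(x_0)$. Then
$$\|P\psi-\pi_*\psi\|_{L^1(\mu)}=\mathbb E\big[S\big(\psi(X_\zeta)-\pi_*\psi(x_0)\big)\big]\to\mathbb E\big[S\big(\psi(\gamma(\zeta))-\pi_*\psi(\gamma(0))\big)\big]=0.$$
To pass to the limit we approximated $\pi_*\psi$ in $L^1(\mu)$ by continuous functions, which is allowed because $x_0$ has the fixed law $\mu$. ∎

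## 5 Examples

**Randers metric with constant coefficients.** Let $\Omega$ be convex and let $\nu=\mu(\cdot-z)$ with $z\ne0$, both compactly supported in $\Omega$. The linear function with gradient $\omega+Mz/|z|_M$ is a Kantorovich potential, and the rays are parallel to $z$. Along such a line, parametrized by arc length,
$$\sigma(t)=\int_t^{t+|z|_M}\nu(s)\,ds.$$
Suppose that $\operatorname{supp}\mu$ precedes $\operatorname{supp}\nu$ on each line. Then $\nu/\sigma$ is the hazard rate of the conditional law of $\nu$, so source and target are independent on each line.

This covers the first transport experiment of [5, §6], where the marginals are uniform on two squares and $\varepsilon=\frac12h^{2/3}$. By Theorem 4.1, the barycentric map computed there converges in $L^1(\mu)$. Its limit sends $x$ to the midpoint of the chord cut out of the target square by the line $x+\mathbb Rz$.

**Comparison with entropic regularization.** Consider the Euclidean metric on the ball of radius 5, with $\mu$ and $\nu$ uniform on $\{1\le|x|\le2\}$ and $\{3\le|y|\le4\}$.

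**Proposition 5.1.** *Under $\pi_*$, the radii $|x|$ and $|y|$ are independent. Under the entropic plans with kernel $e^{-|x-y|/\varepsilon}$, their joint law converges to a measure which is not a product.*

*Proof.* The rays are radial. On the outer annulus $\sigma(r)=r^{1-d}\int_r^4\nu(s)s^{d-1}ds$, so $\nu/\sigma$ is the hazard rate of the law of $|y|$. This proves the first claim.

The entropic potentials are radial, by uniqueness. The law of $(r,s)=(|x|,|y|)$ is thus the Sinkhorn scaling of the spherical average of the kernel. By Laplace's method, this average is uniformly equivalent to
$$C\Big(\frac{\varepsilon(s-r)}{rs}\Big)^{(d-1)/2}e^{-(s-r)/\varepsilon}.$$
Factors depending on one variable do not affect the scaling, so the kernel may be taken as $(1+o(1))(s-r)^{(d-1)/2}$.

Scalings $\pi_1,\pi_2$ of kernels $K_1,K_2$ with the same marginals obey $\int\ln\frac{d\pi_1}{d\pi_2}\,d(\pi_1-\pi_2)=\int\ln\frac{K_1}{K_2}\,d(\pi_1-\pi_2)$. By Pinsker's inequality, the law of the radii converges to the scaling of $(s-r)^{(d-1)/2}$. This kernel is not a product, and so neither is its scaling. ∎

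## 6 Conclusions

Under (A1) to (A3) and (5), Sinkhorn's algorithm applied to the inverse of the scheme (2) selects the memoryless plan. Its scaling vectors also approximate the transport density, and give the optimal cost with error $O(\varepsilon)$. The grid affects the first order term of that cost, through $\lambda$, but it does not affect the limit plan.

Our proof does not cover merely Lipschitz metrics, rays which touch the boundary, or the coarser grids $\varepsilon^{3/2}\ll h\ll\varepsilon$. Nor does it cover marginals for which (A3) fails, as when some mass is forced to stay at rest.

## A Regularization by the heat flow

This appendix proves Proposition 2.3. Norms, gradients and densities here refer to the Riemannian metric $M$ on $\mathbb T$ and to its volume. The action and the divergence of a vector measure do not depend on the choice of reference volume.

Let $\operatorname{Ent}(\varrho):=\int\varrho\ln\varrho$ and $I(\varrho):=\int|\nabla\varrho|^2/\varrho$. The entropy is weakly lower semicontinuous, and is at least $a\ln a-Ca$ on measures of mass $a$. The Fisher information $I$ is subadditive.

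Let $H_s$ and $\vec H_s$ be the heat semigroups of the Laplace–Beltrami operator and of the Hodge Laplacian. We use the following facts, for bounded $s>0$ and a measure $\varrho\ge0$ of mass $a$.

- **(H1)** $\operatorname{div}\vec H_sj=H_s\operatorname{div}j$, and $|\vec H_sj|\le e^{Cs}H_s|j|$, see [10].
- **(H2)** $sI(H_s\varrho)\le Ca$, by integrating the Li–Yau inequality [14]. If $\varrho$ is absolutely continuous, then $sI(H_s\varrho)\to0$ as $s\to0$.
- **(H3)** If $\varrho$ is supported in $\Sigma$, then $H_s\varrho$ has mass at most $Cae^{-c/s}$ outside any fixed neighborhood of $\Sigma$, by the Gaussian bounds of [14].

To obtain the second part of (H2), consider first a bounded density. The reverse logarithmic Sobolev inequality [3, §5.5] gives $sI(H_s\varrho)\le C(\operatorname{Ent}\varrho-\operatorname{Ent}H_s\varrho)\to0$. The general case follows by truncation and subadditivity.

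### A.1 Rays of duration bounded below

Let $\Pi$ be a dynamic plan lifting the plan in (A3). Let $\Pi'$ be its restriction to a set of rays with $\zeta\ge2\tau>0$, and let $a$ be the mass of $\Pi'$. We denote by:

- $\mu_t$ and $\nu_t$ the images of $\Pi'$ under $\gamma(t)$ and $\gamma(\zeta-t)$;
- $\sigma'$ and $J'$ the occupation measure and the flux of the middle parts $\gamma|_{[\tau,\zeta-\tau]}$;
- $W':=\int f\,d(\nu_0-\mu_0)$ the total length of the rays.

**Lemma A.1.** *There is a flow with $\operatorname{div}J=\mu_0-\nu_0$ and*
$$m=H_{\varepsilon\tau}\sigma'+\int_0^\tau H_{\varepsilon t}(\mu_t+\nu_t)\,dt,$$
*such that $\mathcal A(m,J)+\frac{\varepsilon^2}2I(m)\le W'+\varepsilon R$, where*
$$R:=\operatorname{Ent}\mu_0-\operatorname{Ent}H_{\varepsilon\tau}\mu_\tau+\operatorname{Ent}\nu_0-\operatorname{Ent}H_{\varepsilon\tau}\nu_\tau+\tfrac\varepsilon2I(H_{\varepsilon\tau}\sigma')+Ca\tau.$$

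*Proof.* For $t\in[0,\tau]$, let $j_t$ be the flux of the particles $\gamma(t)$. Then $\partial_t\mu_t+\operatorname{div}j_t=0$ and $|j_t|\le\mu_t$. Put
$$\hat\mu_t:=H_{\varepsilon t}\mu_t,\qquad\hat\jmath_t:=\vec H_{\varepsilon t}j_t-\varepsilon\nabla\hat\mu_t.$$
By (H1), this pair also solves the continuity equation. Hence $\frac d{dt}\operatorname{Ent}\hat\mu_t=\int\langle\hat\jmath_t,\nabla\ln\hat\mu_t\rangle$. Expanding a square gives
$$\int\frac{|\hat\jmath_t|^2}{\hat\mu_t}+2\varepsilon\frac d{dt}\operatorname{Ent}\hat\mu_t+\varepsilon^2I(\hat\mu_t)=\int\frac{|\vec H_{\varepsilon t}j_t|^2}{\hat\mu_t}\le a\,e^{C\varepsilon t}.$$
We integrate this over $[0,\tau]$. To justify the integration at $t=0$, first use the heat time $s+\varepsilon t$, note that $\operatorname{Ent}H_s\mu_0\le\operatorname{Ent}\mu_0$, and let $s\to0$ by Fatou's lemma.

Since $\omega$ is smooth, moving $\vec H_{\varepsilon t}$ and the gradient onto $\omega$ shows that $\int\langle\omega,\hat\jmath_t\rangle=\int\langle\omega,j_t\rangle+O(a\varepsilon)$. By subadditivity, the flow $\int_0^\tau(\hat\mu_t,\hat\jmath_t)\,dt$ therefore satisfies
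$$\mathcal A+\tfrac{\varepsilon^2}2I\le\int\operatorname{length}_{\mathcal F}(\gamma|_{[0,\tau]})\,d\Pi'+\varepsilon\big(\operatorname{Ent}\mu_0-\operatorname{Ent}H_{\varepsilon\tau}\mu_\tau+Ca\tau\big).$$
Its divergence is $\mu_0-H_{\varepsilon\tau}\mu_\tau$.

The final parts of the rays are treated in the same way, with time reversed. For the middle parts we take $(H_{\varepsilon\tau}\sigma',\vec H_{\varepsilon\tau}J')$. By (H1), this flow has divergence $H_{\varepsilon\tau}(\mu_\tau-\nu_\tau)$, and its action exceeds the length of the middle parts by at most $Ca\varepsilon\tau$. Summing the three flows proves the lemma. ∎

### A.2 Proof of Proposition 2.3

*Absolute continuity.* Fix $\Pi'$ and $\tau$. The entropies of $\mu_0\le\mu$ and $\nu_0\le\nu$ are bounded, and so $R\le C+C/\tau$ by (H2). The flow of Lemma A.1 thus has bounded action. By (H3) and the Cauchy–Schwarz inequality, $J$ is exponentially small in $L^1$ away from $\Sigma$.

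Let $\xi\in C^\infty_c(\Omega,[0,1])$ equal $1$ near $\Sigma$. Since $\langle\nabla f,J\rangle\le\mathcal F(J)$ a.e. in $\Omega$,
$$\mathcal A(m,J)\ge\int\xi\langle\nabla f,J\rangle=W'-O(e^{-c/\varepsilon}).$$
Therefore $\liminf_{\varepsilon\to0}R\ge0$. By lower semicontinuity of the entropy,
$$\operatorname{Ent}\mu_\tau+\operatorname{Ent}\nu_\tau\le C+\limsup_{\varepsilon\to0}\tfrac\varepsilon2I(H_{\varepsilon\tau}\sigma')<\infty. \tag{18}$$
In particular $\mu_\tau$ and $\nu_\tau$ are absolutely continuous. If we take $\Pi'=\Pi|_{\{\zeta\ge2\tau\}}$ for each $\tau$, then $\sigma=\int_0^\infty(\mu_\tau+\nu_\tau)\,d\tau$. Thus $\sigma$ is absolutely continuous.

*Positivity.* Since $\sigma'\le\sigma$, the upper limit in (18) vanishes by (H2). Fix $\Pi'=\Pi|_{\{\zeta\ge r\}}$ with $r>0$. The densities $\mu_\tau$, $\tau\le r/2$, have uniformly bounded entropy, so they converge to $\mu_0$ weakly in $L^1$ as $\tau\to0$.

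If $\sigma(B)=0$, then $\mu_\tau(B)=0$ for a.e. $\tau$, and hence $\mu_0(B)=0$. By (A3), $\zeta>0$ almost surely, so letting $r\to0$ gives $\mu(B)=0$. The same argument applies to $\nu$.

*The flows.* Fix an integer $N\ge1$ and $\tau\le2^{-N-1}$. We apply Lemma A.1 to $\Pi|_{\{\zeta>2^{-N}\}}$ with parameter $\tau$. For each $n>N$, we also apply it to $\Pi|_{\{2^{-n}<\zeta\le2^{1-n}\}}$ with parameter $2^{-n-1}$. We then sum all these flows.

Let $a_n$ be the mass of the $n$-th piece, and $\mu^n,\nu^n$ its marginals. Its middle part has mass at most $2^{1-n}a_n$. By (H2), its remainder obeys, uniformly in $\varepsilon$,
$$R_n\le\int\ln_+\mu\,d\mu^n+\int\ln_+\nu\,d\nu^n+2a_n\ln(1/a_n)+Ca_n.$$
Assumption (A3) gives $\sum a_n\ln n<\infty$, because $\zeta$ is comparable to the distance travelled. Since $a_n\ln(1/a_n)\le2a_n\ln n+n^{-2}$, the bounds on $R_n$ are summable, and their sum over $n>N$ tends to zero as $N\to\infty$.

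For the first piece, (H2) and lower semicontinuity give $\limsup_{\tau\to0}\limsup_{\varepsilon\to0}R\le0$. The total density also obeys $\limsup_{\varepsilon\to0}\|m-\sigma\|_{L^1}\le C(\tau+2^{-N})$.

We now let $N\to\infty$ and $\tau\to0$ sufficiently slowly with $\varepsilon$. This gives $m_\varepsilon\to\sigma$ in $L^1$. It also gives (8), since the Euclidean Fisher information is at most $C(I(m_\varepsilon)+1)$. All heat times are at most $\varepsilon$, so the decay away from $\Sigma$ follows from (H3) and the Cauchy–Schwarz inequality. ∎
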